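# Byzantine-Robust Decentralized Learning via Sum-then-Audit Aggregation: Server-Optimal Error at Asymptotically Fault-Free Bandwidth on Known Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized learning from heterogeneous data when some workers are Byzantine. Gossip defenses such as remove-then-clip are cheap, but their error bounds grow with the total variance of the benign gradients and with the inverse spectral gap. We show that both dependences can be removed.

Suppose that the network is synchronous and publicly known, and that a fixed set of $B\le\beta n$ workers is Byzantine, for a constant $\beta<1/3$. Suppose also that the Byzantine weight around each benign worker is at most $\gamma/20$, where $\gamma$ is the spectral gap of the Byzantine-free graph. Given a bound $\lambda$ on the *largest eigenvalue* of the covariance of the benign inputs, our randomized polynomial-time aggregator makes all benign workers agree, with high probability, on an estimate of their mean with squared error $O(B\lambda/n)$. This order is optimal even for a trusted server. In dimension $d$, each link carries $(1+\varepsilon)d$ numbers in each direction, plus an additive overhead polynomial in $n$, $1/\gamma$, $1/\varepsilon$ and $\log d$.

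For smooth non-convex objectives with gradient noise bounded by $\sigma$ and $S$ samples per worker, we obtain squared gradient norm $O(B\lambda/n+\sigma/\sqrt{nS}+\mathrm{poly}(n)/S)$. The leading stochastic term is that of SGD without Byzantine workers.

## Introduction

Large models are increasingly trained on data that remain on the devices that produced them. Decentralized learning does this without a parameter server: in each iteration, a worker exchanges one model-sized vector with each of a few neighbors. The load on a link then stays fixed as the network grows.

This design is hard to protect against Byzantine workers, especially when benign data are heterogeneous. The usual defense replaces neighborhood averaging by a robust rule. Yang and Ghaderi (2024) propose remove-then-clip (RTC), which discards the most distant neighbors and clips the others. Let $\delta$ bound the Byzantine weight in a neighborhood, $\zeta^2$ the gradient heterogeneity and $\sigma^2$ the noise. For $\delta=O(\gamma^2)$ and $R$ benign workers with $S$ samples each, the leading terms of their bound on the squared gradient norm are

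$$\frac{\delta\zeta^2}{\gamma^2}+\sqrt{\Big(\frac{\delta}{\gamma^2}+\frac1R\Big)\frac{\sigma^2}{S}}.\tag{1}$$

They close by asking whether the dependence on heterogeneity can be relaxed.

Bound (1) contains three losses. It deteriorates as the gap shrinks. It charges for heterogeneity in all directions at once, whereas a trusted server pays only for the worst single direction, whose variance $\lambda$ can be as small as $\zeta^2/\min(R,d)$. Finally, its second term stops improving once there are more than $\gamma^2/\delta$ workers.

In this paper, we remove all three losses on known networks, while keeping the leading communication cost at one vector per link. Our contributions are as follows:

- We propose *Sum-then-Audit* (STA). Workers add their vectors along a tree, audit the computation afterwards using short sketches, and permanently remove links or inputs when an audit fails.
- For $\delta\le\gamma/20$, a Byzantine fraction bounded away from $1/3$ and a known bound $\lambda$, we prove that STA attains the server-optimal error $O(B\lambda/n)$ in polynomial time. It uses $(1+\varepsilon)d$ numbers per link and direction, plus a polynomial overhead that depends on $d$ only through $\log d$. Degrees and girth are unrestricted.
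- Under the same conditions, with smooth objectives and bounded noise, we replace (1) by $B\lambda/n+\sigma/\sqrt{nS}$, up to a term of order $\mathrm{poly}(n)/S$.
- We construct networks of logarithmic degree on which every symmetric memoryless rule has error polynomially larger than that of STA.

## Related Work

In the parameter-server model, spectral filtering (Diakonikolas et al. 2017) gives errors governed by the top eigenvalue of the covariance. Su and Xu (2018), Data and Diggavi (2020) and Zhu et al. (2023) apply it to Byzantine learning. The server in these methods receives all $n$ vectors. Other methods exploit the history of each worker (Alistarh, Allen-Zhu, and Li 2018; Allen-Zhu et al. 2021; Karimireddy, He, and Jaggi 2021). In the non-convex bounds of the latter two, the noise is multiplied by $1/n+(B/n)^2$ or $1/n+B/n$. We apply a spectral filter to sketches of entire gradient histories, which leaves only $1/n$ in the leading term.

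On sparse networks, He, Karimireddy, and Jaggi (2022), Wu, Chen, and Ling (2023) and Yang and Ghaderi (2024) analyze clipping and removal rules. Gaucher, Dieuleveut, and Hendrikx (2025) tolerate $\delta=O(\gamma)$ and show that this order is optimal in terms of the gap. All these bounds depend on the total variance and on the topology. Peng et al. (2026) obtain a topology-independent error for the weaker label-poisoning threat. Zhang et al. (2026) recover the Byzantine-free rate by identifying attackers under a statistical contamination model with homogeneous benign data. Gorbunov et al. (2022) verify all-reduce computations and ban offenders, in a setting where workers can contact each other directly and recompute each other's gradients. Touat et al. (2026) aggregate through a tree of committees. We know of no earlier method with the spectral guarantee at linear bandwidth on general sparse graphs.

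We also borrow ideas from distributed computing. Amortizing failures by recording disputed links is due to Beerliová-Trubíniová and Hirt (2006); see also Liang and Vaidya (2011). Our audits require reliable broadcast of short messages. Certified propagation (Koo 2004) stalls on graphs of large girth, and the path-based protocols of Upfal (1994) and Pagourtzis, Panagiotakos, and Sakavalas (2017) are not polynomial-time, so we include a suitable routine. Its decoder adapts the rounding of unique games on expanders (Arora et al. 2008; Makarychev and Makarychev 2010), followed by a minimum-cut step in the style of Lang and Rao (2004) and by certified propagation.

## Problem Formulation

### Network Model

Workers $1,\dots,n$ communicate in synchronous rounds over an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. The mixing matrix $W=[w_{ij}]$ is symmetric, doubly stochastic and supported on the edges and the diagonal. Both $\mathcal G$ and $W$ are public. Worker $i$ has neighbor set $\mathcal N_i$. The unknown sets of benign and Byzantine workers are $\mathcal R$ and $\mathcal B$, of sizes $R$ and $B$. We write $w(U,U')=\sum_{i\in U,j\in U'}w_{ij}$.

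**Definition 1.** *For $i\in\mathcal R$, let $\delta_i=w(\{i\},\mathcal B)$. The Byzantine-free matrix $\widetilde W$ is the restriction of $W$ to $\mathcal R$, with $\delta_i$ added to the $i$-th diagonal entry.*

**Assumption 1.** *For a known $\gamma\in(0,1]$, the second largest eigenvalue of $\widetilde W$ is at most $1-\gamma$, and $\delta_i\le\delta:=\gamma/20$ for all $i\in\mathcal R$.*

**Assumption 2.** *The set $\mathcal B$ is fixed, and $B\le\beta n$ for a known $\beta<1/3$. Byzantine workers collude, have unlimited computing power and see all states and messages. They cannot predict coins that have not yet been tossed.*

If $W$ itself has gap at least $\gamma$, the bound on $B$ is automatic, since $\gamma RB/n\le w(\mathcal R,\mathcal B)\le\delta R$ gives $B/n\le\delta/\gamma$. Throughout, we set

$$\rho=1-3\beta,\qquad h=\lceil 2\ln(2n)/\gamma\rceil,\qquad F=|\mathcal E|+\lceil n/\rho\rceil .$$

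The matrix $\widehat W=(I+\widetilde W)/2$ satisfies

$$(\widehat W^h)_{ij}\ge \frac1R-\Big(1-\frac\gamma2\Big)^h\ge\frac1{2n}.\tag{2}$$

In particular, the Byzantine-free graph has diameter at most $h$.

### Byzantine-Robust Decentralized Learning

The goal is to minimize $f=\frac1R\sum_{i\in\mathcal R}f_i$ over $\mathbb R^d$, starting from a common point $x^0$ with $f(x^0)-\inf f\le\Delta_0$. Norms are Euclidean for vectors and spectral for matrices. The constants below are known.

**Assumption 3** (Smoothness)**.** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 4** (Bounded noise)**.** *Samples are independent. Each gives an unbiased estimate of $\nabla f_i(x)$ with error of norm at most $\sigma$.*

**Assumption 5** (Directional heterogeneity)**.** *For all $x$ and all unit vectors $v$,*

$$\frac1R\sum_{i\in\mathcal R}\langle v,\nabla f_i(x)-\nabla f(x)\rangle^2\le\lambda .$$

The usual heterogeneity bound $\zeta^2$ implies Assumption 5 with $\lambda=\zeta^2$.

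To count communication, we take inputs and stochastic gradients to have $\nu$-bit fixed-point coordinates. A *number* is a fixed-point value with $\nu$ bits plus logarithmically many extra bits, enough to make sums exact. We treat eigenvectors and solutions of semidefinite programs as exact; polynomial-time approximations affect only constants.

### Preliminary: Tree Summation and Sketches

Without faults, a sum is computed by passing partial sums up a spanning tree and the total back down. This costs $d$ numbers per tree link in each direction, which is no more than one round of gossip.

To check such a computation we use a standard consequence of the limited-independence Johnson–Lindenstrauss lemma (Clarkson and Woodruff 2009). For any $r$, $D$ and $p$ there is $k=O(r+\log(1/p))$ with the following property. A $k\times D$ matrix $\Pi$ with $O(k)$-wise independent uniform entries $\pm1/\sqrt k$ satisfies

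$$\tfrac12\|z\|^2\le\|\Pi z\|^2\le2\|z\|^2\tag{3}$$

on any fixed $r$-dimensional subspace with probability at least $1-p$. The matrix is specified by a *seed* of $O(k\log(kD))$ bits. We take $r=2n$ and let $k$ be a power of four.

## Proposed Robust Decentralized Learning Method: SGD-STA

### Robust Aggregation via Sum-then-Audit (STA)

The work is divided into *blocks*. A block is a sequence of one or more sums, and a worker's input to a sum may depend on the totals it received earlier. Algorithm 1 describes one *attempt* at a block. A rejected block is attempted again.

The workers maintain a public graph $\mathcal G'$, initially $\mathcal G$, and public *suspicions* $c_i$, initially zero. These persist across all blocks. Broadcasts use Lemma 1 below, and malformed broadcasts are replaced by a default value.

> **Algorithm 1: One attempt of STA, with parameter $\Theta$**
>
> 1. **Choose a tree.** The root is the first worker whose radius-$h$ ball in $\mathcal G'$ contains more than $n/3$ workers. Take a canonical breadth-first tree of its radius-$2h$ ball. Let $A$ be the set of tree workers with $c_i<1$.
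> 2. **Sum.** Perform the sums of the block on the tree. Only workers in $A$ add their inputs, but all tree workers relay. A message that is missing, or too large to be a sum of the appropriate number of inputs, is replaced by zero. Concatenated over the block, let $u_i$ be worker $i$'s inputs, $m_{ij}$ its messages from child $j$, and $z_i$ its totals.
> 3. **Sketch.** Every worker now draws and broadcasts a seed. For each of the $n$ resulting matrices $\Pi$, every tree worker broadcasts $y_i=\Pi u_i$, $r_{ij}=\Pi m_{ij}$ and $q_i=\Pi z_i$. Define $o_i=\mathbf 1_{i\in A}\,y_i+\sum_j r_{ij}$. For the root, $q_i$ is taken to be $o_i$.
> 4. **Check links.** If, for some seed, a parent $i$ and its child $j$ have $r_{ij}\ne o_j$ or $q_i\ne q_j$, delete their edge from $\mathcal G'$ and **reject**.
> 5. **Check inputs.** Let $\bar y$ be the mean of $(y_i)_{i\in A}$. A seed *passes* if $\|\sum_{i\in A}(y_i-\bar y)(y_i-\bar y)^\top\|\le24\Theta/\rho^2$. If more than $\beta n$ seeds pass, **accept** and output $z_i/|A|$.
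> 6. **Assign suspicion.** Otherwise, for each failing seed, let $v$ be a top unit eigenvector, $t_i=\langle v,y_i\rangle$, and $t_*$ a median of $(t_i)_{i\in A}$. Form the probability vector on $A$ proportional to $(t_i-t_*)^2$. Let $\pi$ be the average of these vectors over the failing seeds. Add $\rho\pi_i$ to each $c_i$ and **reject**.

All decisions are deterministic functions of broadcast data, so benign workers make the same decisions. Only Step 2 moves long vectors.

For learning, a block consists of $M$ iterations of SGD.

> **Algorithm 2: SGD-STA, with parameters $K$, $M$, $b$, $\Theta$**
>
> Repeat until $K$ blocks are accepted:
>
> 1. Save the current model.
> 2. Run an attempt of Algorithm 1 with $M$ sums. In each sum, worker $i$ inputs the average of $b$ fresh stochastic gradients at its current model $x_i$. On receiving the total $z$, it sets $x_i\leftarrow x_i-z/(L|A|)$.
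> 3. If the attempt is rejected, restore the saved model.

**Remark 1.** *STA does not need the actual number of Byzantine workers or their actual weight. Its error adapts to $B$, and it returns the exact mean when $B=0$. Unlike RTC, it needs the topology and upper bounds on heterogeneity and noise.*

**Remark 2.** *A sum takes $4h$ rounds, and each worker stores the messages of the current block until the audit. Local computation is nearly linear in $d$, with a factor polynomial in $n$. The polynomials below have large, unoptimized degree, so the bandwidth guarantees are aimed at large models or long training runs.*

## Analysis of the Proposed SGD-STA Method

We begin with two lemmas and then give the guarantees for aggregation and learning. Proofs are in the Appendix.

**Lemma 1.** *Under Assumptions 1 and 2, all workers can broadcast $\ell$-bit messages using $\mathrm{poly}(n,1/\gamma,\ell,\log(1/p))$ time and communication. With probability at least $1-p$, benign workers agree on every message, and the messages of benign senders arrive unchanged.*

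Call an attempt *regular* if three conditions hold:

- its broadcasts succeed;
- every benign seed satisfies (3) on the span of $\{u_i,z_i:i\in\mathcal R\}$;
- if all benign $z_i$ coincide, then

$$\Big\|\sum_{i\in\mathcal R}(u_i-\bar u)(u_i-\bar u)^\top\Big\|\le\Theta,\qquad \bar u=\frac1R\sum_{i\in\mathcal R}u_i.\tag{4}$$

Seeds are drawn after Step 2. Hence the first two conditions can be made to fail with arbitrarily small probability, at polylogarithmic cost.

**Lemma 2.** *Under Assumptions 1 and 2, in any run of regular attempts at most $F$ are rejected. In each accepted attempt, all benign workers output the same vector $\hat u$, and*

$$\|\hat u-\bar u\|^2\le\frac{576\,B\,\Theta}{\rho^2n^2}.\tag{5}$$

The bound $F$ does not depend on the number of blocks. With many blocks, repeated work is therefore negligible. For a single aggregation, we create the blocks by rotating the inputs and splitting their coordinates.

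**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,p\in(0,1)$. Suppose the benign inputs $x_i\in\mathbb R^d$ have mean $\bar x$ and covariance of spectral norm at most a known $\lambda$. There is a polynomial-time protocol in which, with probability at least $1-p$, all benign workers output the same $\hat x$ and*

$$\|\hat x-\bar x\|^2\le\frac{4608}{\rho^2}\cdot\frac Bn\,\lambda .$$

*A benign worker sends at most $(1+\varepsilon)d$ numbers on each link, plus $\mathrm{poly}(n,1/\gamma,1/\rho,1/\varepsilon,\nu,\log(d/p))$ bits.*

For fixed $\beta$, this error is optimal even with a server, by the standard two-scenario argument (see Karimireddy, He, and Jaggi 2022). Let $R$ workers hold $0$, and let the other $B$ follow the protocol with an input of squared norm $\lambda n^2/(RB)$. The benign covariance has norm at most $\lambda$ whether or not these $B$ workers are benign. The two possible means are $\sqrt{B\lambda/R}$ apart. So no protocol can guarantee squared error below $B\lambda/(4R)$ in both cases.

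**Theorem 2.** *Let Assumptions 1–5 hold. Fix $K\ge F$, $M,b\ge1$ and $p\in(0,1)$. Put $T=KM$, $\ell=\ln(8K/p)$ and*

$$\Theta=2nM\lambda+64\sigma^2(M+n+\ell)/b .$$

*With probability at least $1-p$, Algorithm 2 stops after at most $(1+F/K)T$ sums, all benign workers share the accepted iterates $x^0,\dots,x^T$, and*

$$\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2\le\frac{2L\Delta_0}{T}+\frac{C}{\rho^2}\left[\frac Bn\lambda+\frac{\sigma^2}{nb}\Big(1+\frac{B+\ell}{M}\Big)\right],\tag{6}$$

*where $C$ is an absolute constant. Over the whole run, a benign worker sends at most $(1+F/K)Td$ numbers on each link, plus $K\cdot\mathrm{poly}(n,1/\gamma,\nu,\log(Tbd/p))$ bits.*

**Corollary 1.** *In the setting of Theorem 2, fix $\beta<1/3$ and a budget of $S\ge2F$ samples per worker. With $K=F$ and suitable $M$ and $b$, the right side of (6) is*

$$O\left(\frac Bn\lambda+\sqrt{\frac{L\Delta_0\sigma^2}{nS}}+\frac{L\Delta_0+\sigma^2F(B+\ell)/n}{S}\right).$$

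Neither $\delta$ nor $\gamma$ appears in this bound. The middle term is the rate of minibatch SGD on $n$ benign workers. The reason is that benign noise histories become nearly orthogonal over a long block. Byzantine workers can bias the average substantially only by making their own histories large or correlated, and the audit detects both.

## Comparison with Memoryless Aggregators

We report no experiments. Instead, we show that the improvement cannot come from a sharper analysis of existing symmetric rules.

A *symmetric memoryless rule* maps a worker's current vector and those of its neighbors to a new vector. It is the same at all workers, commutes with Euclidean isometries, and is invariant under permutations of equally weighted neighbors. It may change between rounds. Examples are the geometric median, self-centered clipping with a radius computed from the distances, and RTC when removal is shared equally among ties.

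**Proposition 1.** *For infinitely many $n$, there are networks of degree $O(\log n)$ satisfying Assumptions 1 and 2, with inputs having $\lambda=1$, on which the following holds. Against any symmetric memoryless rule, an attack keeps every benign worker at squared distance $\Omega(n^{1/4}/\log^2n)$ from the benign mean at all times. On the same instances, Theorem 1 gives squared error $O(1/\log n)$.*

## Conclusion

We showed that a known sparse network can match the error of a trusted server, up to a constant, when $\delta\le\gamma/20$ and the Byzantine fraction is bounded away from $1/3$. It does so in polynomial time and, up to an additive overhead, at nearly the bandwidth of a fault-free sum. The resulting learning method also retains linear speedup in its leading term. Open directions include reducing the overhead to practical size and treating unknown or asynchronous networks.

## Appendix: Proofs

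### Proof of Lemma 1

It suffices to deliver every benign worker's message correctly to every benign worker. This simulates one round of a complete network. On a complete network with $B<n/3$, deterministic Byzantine broadcast needs polynomial time and communication (Dolev et al. 1982).

Assumption 1 gives

$$w(U,\mathcal R\setminus U)\ge\gamma|U|/2\qquad\text{for }U\subseteq\mathcal R,\ |U|\le R/2.\tag{7}$$

**Step 1: short lists.** Put $N=8n^2h$, and suppose that each benign worker has a string of a fixed length. We give every benign worker a list of at most $N$ strings that contains all of these.

Each worker holds a measure on strings, of total mass at most one and with masses in $\frac1N\mathbb Z_{\ge0}$. It starts with unit mass on its own string. In each of $h$ rounds, it averages the received measures using $(I+W)/2$, treating malformed ones as zero. It then rounds all masses down to multiples of $1/N$.

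On benign indices, $(I+W)/2\ge(1-\delta)\widehat W$ entrywise, and Byzantine contributions are nonnegative. Moreover, $(1-\delta)^h\ge e^{-\gamma h/10}\ge1/(2n)$. By (2), every benign string ends with mass at least

$$\frac{(1-\delta)^h}{2n}-\frac hN\ge\frac1{8n^2}>0$$

at every benign worker. The support of the final measure is the required list.

**Step 2: a graph of records.** We run levels $0,\dots,N$. At each level, every worker forms a *record*, sends it directly to its neighbors, and disseminates it by Step 1.

Every record of worker $j$ contains its *owner* $j$ and its message. From level 1 on, it also contains a fresh random key and fingerprints, under that key, of the previous-level records of $j$ and of each neighbor, as received directly. A fingerprint evaluates a string, viewed as a polynomial over a finite field, at the key.

Keys are drawn after the previous lists are final. By a union bound, logarithmically many bits per fingerprint ensure the following, except with the desired small probability. Under every benign key, no previous-level benign record collides with another string in any benign worker's list for that level. Assume this event, and fix a benign receiver.

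In the receiver's lists, a fingerprint *points* to the previous-level record with the specified owner and fingerprint, if exactly one exists. A record's *parent* is the record of the same owner to which it points. Let $\mathcal A_N$ be the last list, and let $\mathcal A_l$ be the set of parents of records in $\mathcal A_{l+1}$. Each $\mathcal A_l$ contains the actual level-$l$ records of all benign workers, and

$$1\le|\mathcal A_0|\le\dots\le|\mathcal A_N|\le N .$$

Hence $|\mathcal A_l|=|\mathcal A_{l+1}|$ for some $l$. For this $l$, every record in $\mathcal A:=\mathcal A_l$ has exactly one child in $\mathcal A_{l+1}$.

*Link* two records of $\mathcal A$ if their owners $i,j$ are neighbors and the child of each points to the other. Give the link weight $w_{ij}$. A record $a$ is linked to at most one record of owner $j$, which we denote $a[j]$ when it exists.

Call the actual records of benign workers *true*, and all other records with benign owners *false*. True records of neighboring workers are linked. Consequently:

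(∗) No true record is linked to a false one. Each true or false record has links of total weight at most $\delta$ to records with Byzantine owners.

**Step 3: candidate sets.** The receiver finds a positive semidefinite, entrywise nonnegative matrix $X$, indexed by $\mathcal A$, whose diagonal entry at its own true record is 1. It also requires, for all records $a,b,c$ and workers $j$,

$$\sum_{b'\text{ owned by }j}X_{ab'}\le X_{aa},\qquad X_{ab}-X_{ac}\le X_{bb}-X_{bc},\tag{8}$$

and, for every record $a$ with owner $i$,

$$\sum_{j\in\mathcal N_i}w_{ij}\,(X_{aa}-X_{a,a[j]})\le\delta X_{aa}.\tag{9}$$

Here $X_{a,a[j]}=0$ if $a[j]$ does not exist. The program is feasible: take $X=\chi\chi^\top$, where $\chi$ is the indicator of the true records.

The *candidates* are the sets $\{b:X_{ab}>t\}$ with $a\in\mathcal A$ and $X_{aa}/2<t<X_{aa}$. There are at most $N^2$ of them. By (8), each has at most one record per owner.

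Identify the true records with $\mathcal R$, and let $\tau=\sum_{i\in\mathcal R}X_{ii}\ge1$. The terms in (9) are nonnegative. Since $X\succeq0$ and $I-\widetilde W\succeq\gamma(I-\mathbf 1\mathbf 1^\top/R)$, we obtain

$$\frac\gamma R\sum_{i,j\in\mathcal R}(X_{ii}-X_{ij})\le\sum_{i,j\in\mathcal R}w_{ij}(X_{ii}-X_{ij})\le\delta\tau.\tag{10}$$

Draw $(a,t)$ uniformly from the pairs with $a\in\mathcal R$ and $X_{aa}/2<t<X_{aa}$. These pairs have total measure $\tau/2$. For the resulting candidate $\mathcal S$, (8) and (10) give

$$\mathbb E|\mathcal R\setminus\mathcal S|\le\frac2\tau\sum_{a,j\in\mathcal R}(X_{aa}-X_{aj})\le\frac{2\delta R}\gamma,$$

$$\mathbb E\,w(\mathcal R\cap\mathcal S,\mathcal R\setminus\mathcal S)\le\frac2\tau\sum_{a,i,j\in\mathcal R}w_{ij}(X_{ai}-X_{aj})_+\le2\delta R .$$

Thus some candidate satisfies

$$\gamma|\mathcal R\setminus\mathcal S|+w(\mathcal R\cap\mathcal S,\mathcal R\setminus\mathcal S)\le4\delta R.\tag{11}$$

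**Step 4: cleaning.** For $\mathcal T\subseteq\mathcal A$, let $\mathrm{out}(\mathcal T)$ be the sum of $w_{ij}$ over all records $a\in\mathcal T$, with owner $i$, and all $j\in\mathcal N_i$ such that $a[j]$ is absent or outside $\mathcal T$. For each candidate $\mathcal S$, compute by a minimum cut a set $\mathcal T\subseteq\mathcal S$ maximizing

$$J(\mathcal T)=\tfrac\gamma3|\mathcal T|-\mathrm{out}(\mathcal T).$$

Let $Z$ be the set of true records in $\mathcal T$, or the set of false ones, and suppose $0<|Z|\le R/2$. By (7) and (∗), the records of $Z$ contribute at least $\gamma|Z|/2$ to $\mathrm{out}(\mathcal T)$. Deleting them adds at most $\delta|Z|$ to the contribution of the other records. This raises $J$ by at least $(\gamma/2-\delta-\gamma/3)|Z|>0$, a contradiction.

Since there is at most one record per owner, two cases remain. Either $\mathcal T$ has no true record, or it has more than $R/2$ true records and no false one.

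A candidate satisfying (11) yields the second case. Otherwise, adding $\mathcal R\cap\mathcal S$ to $\mathcal T$ would raise $J$ by at least

$$\tfrac\gamma3|\mathcal R\cap\mathcal S|-w(\mathcal R\cap\mathcal S,\mathcal R\setminus\mathcal S)-\delta R\ge(\gamma/3-5\delta)R>0 .$$

Finally, enlarge each $\mathcal T$ by repeatedly adding any record whose links into the current set weigh more than $\delta$. In the first case, (∗) shows that no true record is ever added. In the second case, (∗) shows that no false record is added, and (7) shows that the process continues until all true records are present.

The receiver picks an enlarged set containing its own true record. Such a set exists, and it contains exactly the true record of each benign owner. The receiver reads the messages from this set, using a default for any owner without a unique record. ∎

### Proof of Lemma 2

An edge between benign workers passes Step 4 for every seed, by linearity, so it is never deleted. Every benign worker therefore qualifies as a root in Step 1. The chosen root is within distance $h$ of some benign worker, because $B<n/3$. Hence the tree contains all of $\mathcal R$. Step 4 rejects at most $|\mathcal E|$ times.

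Consider an attempt that passes Step 4. Summing the link equalities along the tree shows that every $q_i$ equals $\sum_{j\in A}y_j$. Benign reports are truthful, and a benign sketch is injective on the relevant span. So all benign workers hold the same $z$, and (4) holds. For $\hat u=z/|A|$ and every seed,

$$\Pi\hat u=\bar y.\tag{12}$$

**Suspicion.** We prove by induction that $\sum_{i\in\mathcal R}c_i\le B$. Suppose this holds before an attempt that reaches Step 6. Then at most $B$ benign workers are outside $A$, so $|A\cap\mathcal R|\ge n-2B$.

Take a failing benign seed. Define $t_i=\langle v,y_i\rangle$ for all $i\in\mathcal R$, and let $\bar t$ be their mean. By (3) and (4),

$$V:=\sum_{i\in\mathcal R}(t_i-\bar t)^2\le2\Theta.$$

Each closed half-line with endpoint $t_*$ contains at least

$$|A|/2-|A\cap\mathcal B|\ge(n-3B)/2\ge\rho n/2$$

benign values. Hence $(t_*-\bar t)^2\le2V/(\rho n)$, and

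$$\sum_{i\in\mathcal R}(t_i-t_*)^2=V+R(t_*-\bar t)^2\le6\Theta/\rho .$$

Because the seed fails, $\sum_{i\in A}(t_i-t_*)^2>24\Theta/\rho^2$. Its probability vector therefore puts mass at most $\rho/4$ on benign workers.

At least $(1-\beta)n$ seeds fail. The Byzantine fraction among them is at most $\beta/(1-\beta)\le(1-\rho)/2$. It follows that

$$\pi(\mathcal R)\le\tfrac12(1-\rho/2),\qquad\pi(\mathcal B)\ge\tfrac12(1+\rho/2).$$

These bounds hold for all updates so far. No suspicion exceeds $1+\rho$, so

$$\sum_{i\in\mathcal R}c_i\le\frac{1-\rho/2}{1+\rho/2}\,(1+\rho)B\le B .$$

This completes the induction. Total suspicion is at most $3B\le n$, and each execution of Step 6 adds $\rho$. Step 6 thus rejects at most $n/\rho$ times.

**Accuracy.** In an accepted attempt, some benign seed passes. Let $A'=A\cap\mathcal R$, so that $|A'|\ge n/3$, and let $u'$ be the mean of $(u_i)_{i\in A'}$. By (12), the test in Step 5 and the Cauchy–Schwarz inequality,

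$$|A'|\,\|\Pi(u'-\hat u)\|=\Big\|\sum_{i\in A\cap\mathcal B}(y_i-\bar y)\Big\|\le\frac{\sqrt{24B\Theta}}\rho .$$

Similarly, (4) and $|\mathcal R\setminus A'|\le B$ give $|A'|\,\|u'-\bar u\|\le\sqrt{B\Theta}$. Using (3),

$$\|\hat u-\bar u\|\le\frac{3\sqrt{B\Theta}}n\Big(\frac{\sqrt{48}}\rho+1\Big)\le\frac{24\sqrt{B\Theta}}{\rho n}.\qquad∎$$

### Proof of Theorem 1

Splitting the coordinates directly could leave variance $\lambda$ in every block. We construct a rotation that leaves only $O(\lambda/K)$ in each of $K$ blocks, even though Byzantine workers supply part of its randomness.

Choose the following parameters minimally, in order:

- a power of two $K\ge2F/\varepsilon$;
- a positive multiple $q$ of $2n$ with $q\ge\log_2(2K/p)$;
- a power of four $m\ge(20qK)^6$.

Pad each input with zeros and cut it into $m$ pieces of length $\lceil d/m\rceil$. An $m\times m$ matrix acts on a vector by mixing its pieces.

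**The blocks.** Index the pieces by pairs $(\alpha,\alpha')\in\mathbb F_{\sqrt m}^2$. Divide them into $K$ classes according to the first $\log_2K$ bits of $\alpha\alpha'$. Every nonzero linear combination of these bits is a nondegenerate bilinear form, so all its Walsh sums equal $\pm\sqrt m$ (Nyberg 1991).

Let $P_c$ be the coordinate projection onto class $c$, let $H$ be the orthonormal Walsh–Hadamard matrix, and put $Q_c=HP_cH$. Expanding the indicator of class $c$ in characters gives

$$\big|(Q_c)_{ab}-\mathbf 1_{a=b}/K\big|\le1/\sqrt m.\tag{13}$$

Taking the trace shows that each class has at most $m/K+\sqrt m\le2m/K$ pieces.

**The rotation.** Each worker broadcasts $q/n$ uniform elements of $\mathbb F_m$, giving $\theta_1,\dots,\theta_q$. Label the pieces by $a\in\mathbb F_m$, and let $D$ be diagonal with entries

$$s_a=(-1)^{\mathrm{Tr}\left(\sum_{j=1}^q\theta_ja^{2j-1}\right)} .$$

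Block $c$ consists of one sum, with inputs $P_cHDx_i$.

Suppose first that all $\theta_j$ are uniform and independent. After multiplication by an independent global sign, the $s_a$ are $2q$-wise independent; this is the BCH construction of Alon, Babai, and Itai (1986). For a fixed unit vector $z$ with pieces $z_a$, let

$$Z=\|P_cHDz\|^2=\sum_{a,b}s_as_b(Q_c)_{ab}\langle z_a,z_b\rangle .$$

The global sign does not affect $Z$, so its first $q$ moments are those obtained with fully independent signs. By (13), $\mathbb E(Z-1/K)^2\le3/m$.

A polynomial of degree at most two in independent signs has $L_q$ norm at most $q-1$ times its $L_2$ norm (O'Donnell 2014, Theorem 9.21). Markov's inequality gives

$$\Pr(Z>2/K)\le(2qK/\sqrt m)^q .$$

Let $G$ have columns $x_i-\bar x$ for $i\in\mathcal R$, so that $\|G\|^2\le n\lambda$. Apply the last bound to each class and each vector $Gv$, normalized, where $v$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^R$ of size at most $5^n$.

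Byzantine workers choose at most $q/3$ coefficients, possibly after seeing the others. A union bound over their choices multiplies the failure probability by at most $m^{q/3}$. The total is at most

$$K5^n(2qKm^{-1/6})^q\le K2^{-q}\le p/2 .$$

Outside this event, $\|P_cHDG\|^2\le8n\lambda/K$ for every $c$.

**Conclusion.** Run STA on the $K$ blocks with $\Theta=8n\lambda/K$, allowing at most $K+F$ attempts. Give all broadcasts and sketches total failure probability $p/2$. With probability at least $1-p$, all attempts are regular.

Each worker concatenates the accepted outputs and applies $(HD)^{-1}$. Summing (5) over the blocks gives the stated error. Accepted blocks use at most $d+m$ numbers per link and direction. Rejected attempts use at most $2F(d+m)/K\le\varepsilon(d+m)$. The contribution of $m$ and of the broadcasts is within the stated overhead. ∎

### Proof of Theorem 2 and Corollary 1

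Fix an attempt and condition on its past. Let $\Xi_t\in\mathbb R^{R\times d}$ contain the minibatch errors of the benign workers in the $t$-th sum, each measured at that worker's own model. Put $\Xi=[\Xi_1,\dots,\Xi_M]$.

For independent centered vectors with norms at most $\sigma_j$, the norm of their sum exceeds $r$ with probability at most $2\exp(-r^2/(2\sum_j\sigma_j^2))$ (Pinelis 1994, Theorem 3.5). Integrating this tail shows that, for any fixed unit $v\in\mathbb R^R$,

$$\mathbb E\Big[\exp\big(b\|\Xi_t^\top v\|^2/(4\sigma^2)\big)\,\Big|\,\text{past}\Big]\le3 .$$

Iterating over $t$ and applying Markov's inequality gives, for every $s>0$,

$$\Pr\Big(\|\Xi^\top v\|^2>\frac{4\sigma^2}b(M\ln3+s)\Big)\le e^{-s}.$$

Apply this to a $1/2$-net of size at most $5^n$, and separately to $v=\mathbf 1/\sqrt R$. With probability at least $1-2e^{-\ell}$,

$$\|\Xi\|^2\le\frac{32\sigma^2}b(M+n+\ell),\qquad\sum_{t=1}^M\|\bar\xi_t\|^2\le\frac{4\sigma^2}{Rb}(M\ln3+\ell),\tag{14}$$

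where $\bar\xi_t$ is the mean row of $\Xi_t$. With probability at least $1-p/2$, (14) holds in each of the first $2K$ attempts. This covers any adversarial choice of which attempts are rejected. Give the broadcasts and sketches of these attempts total failure probability $p/2$.

If all benign totals coincide in an attempt, all benign workers used the same sequence of models. Their centered exact gradients then form $M$ matrices of squared norm at most $R\lambda$ each. The concatenation has squared norm at most $MR\lambda$. Centering does not increase $\|\Xi\|$, so (14) implies (4).

All attempts are therefore regular. By Lemma 2, at most $K+F\le2K$ occur, which gives the communication bound.

Let $\hat g^t$ be the common gradient estimate at an accepted iterate. Combining (5) and (14), in every accepted block,

$$\frac1M\sum_t\|\hat g^t-\nabla f(x^t)\|^2\le\frac{1152B\Theta}{\rho^2n^2M}+\frac{8\sigma^2}{Rb}\Big(\ln3+\frac\ell M\Big).$$

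Since $B\le n$ and $R\ge2n/3$, this is at most the second term of (6). Smoothness gives

$$f(x^{t+1})\le f(x^t)-\frac1{2L}\|\nabla f(x^t)\|^2+\frac1{2L}\|\hat g^t-\nabla f(x^t)\|^2 .$$

Summing over the accepted iterates proves (6).

For the corollary, put $T_*=\sqrt{L\Delta_0nS}/\sigma$, and choose

$$M=\min\{\lceil T_*/K\rceil,\lfloor S/(2K)\rfloor\},\qquad b=\lfloor S/(2T)\rfloor .$$

Each worker uses at most $2bT\le S$ samples. Moreover, $1/T\le1/T_*+4/S$, $T\le T_*+K$ and $b\ge S/(4T)$. Substituting in (6) gives the claim. ∎

### Proof of Proposition 1

**The network.** Let $m\ge8$ be even and $\Delta=2^m$. Let $\mathcal C$ be the Reed–Muller code of polynomials of degree at most $m/2$ on $\mathbb F_2^m$. Its minimum weight is $\sqrt\Delta$.

The benign workers are the linear functionals $\phi:\mathcal C\to\mathbb F_2$. Join $\phi$ to $\phi+e_a$ for each $a\in\mathbb F_2^m$, where $e_a$ is evaluation at $a$. Partition these workers into groups of size $\Delta$ and attach one Byzantine worker to each group. Give every edge weight $1/(\Delta+2)$.

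The character $\phi\mapsto(-1)^{\phi(c)}$ is an eigenvector of $\widetilde W$ with eigenvalue $1-2\,\mathrm{wt}(c)/(\Delta+2)$. We may therefore take $\gamma=2\sqrt\Delta/(\Delta+2)$. Then $\delta_i/\gamma=1/(2\sqrt\Delta)\le1/20$ and $B/n=1/(\Delta+1)$.

**The inputs.** Let $\mathcal P$ be the set of codewords of weight $\Delta/2$. It contains the sum of the last variable and any polynomial of degree at most $m/2$ in the other variables. Hence $2^{\Delta/4}\le|\mathcal P|\le n\le2^\Delta$.

Give worker $\phi$ the vector $g_\phi=((-1)^{\phi(c)})_{c\in\mathcal P}$, with one extra zero coordinate whose unit vector is $v$. These inputs have mean zero, $\lambda=1$ and squared norm $\zeta^2=|\mathcal P|$.

The inputs of the $\Delta$ benign neighbors of $\phi$ sum to zero, because the codewords are balanced. They are orthogonal to $g_\phi$, because $\mathcal P$ is closed under complementation. Their pairwise inner products are equal by affine invariance, and so equal $-\zeta^2/(\Delta-1)$.

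**The attack.** Set

$$\theta=\frac1{\Delta-1},\qquad\eta=\zeta\frac{\sqrt{\Delta^2-2}}{\Delta-1},\qquad\kappa=\frac{\eta}{\Delta+1-\theta}\ge\frac\zeta{\Delta+1}.$$

The point $\theta g_\phi+\eta v$ and the inputs of the $\Delta$ benign neighbors form a regular simplex whose vertices are equidistant from $g_\phi$. Its centroid lies on the line through $g_\phi$ and $\kappa v$.

Suppose every benign worker holds $\alpha g_\phi+(1-\alpha)\kappa v$, with a common $\alpha$. Initially $\alpha=1$. The Byzantine neighbor of $\phi$ sends $\alpha(\theta g_\phi+\eta v)+(1-\alpha)\kappa v$.

Every permutation of the received points extends to an isometry fixing the worker's own point. Reflection in the affine hull of all these points also fixes them. A symmetric rule must therefore output a point on the line through the worker's own point and the centroid, or keep its point if $\alpha=0$. The configurations at all workers are congruent, so the assumed form persists with a new common $\alpha$.

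Each worker thus remains on the line through $g_\phi$ and $\kappa v$. The squared distance of this line from the origin is

$$(\zeta^{-2}+\kappa^{-2})^{-1}\ge\frac{\zeta^2}{(\Delta+2)^2}\ge\frac{n^{1/4}}{(\Delta+2)^2}.$$

Since $\Delta=\Theta(\log n)$ and $B\lambda/n=1/(\Delta+1)$, both claims follow. ∎
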